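\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mydef}[mytheo]{Definition}
\newtheorem{myrem}[mytheo]{Remark}
\newtheorem{mylem}[mytheo]{Lemma}
\newtheorem{mycoro}[mytheo]{Corollary}
\newtheorem{mypropo}[mytheo]{Proposition}
\newtheorem{mycon}[mytheo]{Conjecture}
\numberwithin{equation}{section}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\corank}{\operatorname{corank}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Biased random matrices]{Singularity and corank of biased random matrices without support assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52, 52C35}
\keywords{random matrices, singularity, corank, hyperplane arrangements}

\begin{abstract}
Consider an $n\times n$ matrix with i.i.d. real entries whose law may depend on $n$ and has largest atom of mass $1-p$. Suppose that $0<p\le 1/2-\eps$ for a fixed $\eps>0$, or more generally that the law has an atom of mass at least $\eps$ and is quantitatively non-uniform. For each fixed $k$, we show that the probability of corank at least $k$ is asymptotic to the probability that $k$ rows or columns vanish, or that $k+1$ rows or columns agree up to sign. There is no assumption on the support or the moments, and $p$ may tend to zero at any rate. In particular, the sharp singularity conjecture holds for every fixed real law that is not uniform on a finite set. The proof replaces nets on the sphere by a zone bound for hyperplane arrangements and the noise stability of halfspaces.
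\end{abstract}

\maketitle

\section{Introduction}

Let $\eta$ be a real random variable, and let $M_n$ be an $n\times n$ matrix of independent copies of $\eta$. How likely is $M_n$ to be singular? For Bernoulli entries, Koml\'os \cite{Kom} showed that the probability tends to zero, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed for random signs that it decays exponentially. Their exponent was improved by Tao and Vu \cite{TV} and by Bourgain, Vu and Wood \cite{BVW}, and Tikhomirov \cite{Tik} obtained the sharp rate $(1/2+o(1))^n$. A finer prediction, usually posed for discrete laws, is that singularity comes from one or two rows or columns.

\begin{mycon}\label{conj}
Let $\eta$ be fixed and non-constant, and let $\eta'$ be an independent copy. Then $\Pb(M_n\text{ is singular})$ equals
\[
(1+o(1))\Big(2n\Pb(\eta=0)^n+n(n-1)\big(\Pb(\eta=\eta')^n+\Pb(\eta=-\eta')^n\big)\Big).
\]
\end{mycon}

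Jain, Sah and Sawhney \cite{JSS} proved this for finitely supported laws that are not uniform on their support. Hu, Song and Wu \cite{HSW} recently proved it for uniform laws on finite sets, including random signs.

The law may also vary with $n$. For Bernoulli$(p)$ entries, Litvak and Tikhomirov \cite{LT} found the asymptotics when $C\log n/n\le p\le C^{-1}$, Basak and Rudelson \cite{BR} treated $p$ near $\log n/n$, and Huang \cite{Hua} closed the gap between these ranges. Our starting point is the theorem of Song \cite{Song} on biased matrices. There $\eta=b+\delta\xi$, where $\delta$ is Bernoulli$(p)$ and $\xi$ is a fixed variable with finite support. For $C_\xi\log n/n\le p\le C_\xi^{-1}$ it gives
\begin{equation}\label{eq:song}
\Pb(M_n\text{ is singular})=(2+o(1))n\Pb(\eta=0)^n+(1+o(1))n(n-1)\Pb(\eta=\eta')^n,
\end{equation}
together with a lower tail bound for the least singular value.

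Less is known about corank at least $k$. For Bernoulli$(p)$ entries, Huang \cite{Hua} determined its probability asymptotically when $\log n/n\le p\le c_k$. For fixed $p\le1/2$ the exponential rate was found in \cite{JSS2}, and extended to slowly growing $k$ in \cite{SW}. For general laws with atoms of mass bounded away from one, Polavarapu \cite{Pol} proved the bound $e^{-ckn}$, building on \cite{HKSS}.

We prove \eqref{eq:song} with no assumption on $\xi$ and in the optimal range of $p$, and we extend it to every fixed corank. Write
\[
\pi(a)=\Pb(\eta=a),\qquad \bar p=\max_a\pi(a),\qquad p=1-\bar p,
\]
and let $b$ be a point with $\pi(b)=\bar p$.

\begin{mydef}
Let $\eps\in(0,1/2)$. We call $\eta$ \emph{$\eps$-biased} if
\[
0<p\le1-\eps\qquad\text{and}\qquad \Pb\big(\pi(\eta)\le(1-\eps)\bar p\big)\ge\eps p .
\]
\end{mydef}

Every law with $0<p\le1/2-\eps$ is $\eps$-biased, since each $a\neq b$ then has $\pi(a)\le p\le(1-\eps)\bar p$.

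Let $\mathcal E_k$ be the event that, among the rows or among the columns of $M_n$, some $k$ are zero or some $k+1$ agree up to sign. This event forces $\corank M_n\ge k$. With $\eta_0,\eta_1,\dots$ independent copies of $\eta$, put
\[
\Lambda_k=\binom nk\pi(0)^{kn}+\binom n{k+1}\sum_{\sigma\in\{\pm1\}^k}\Pb(\eta_0=\sigma_1\eta_1=\dots=\sigma_k\eta_k)^n .
\]
Finally, let $\ell=k$ if $b=0$, and $\ell=k+1$ if $b\ne0$.

\begin{mytheo}\label{thm:main}
Fix $\eps\in(0,1/2)$ and an integer $k\ge1$. There are $C,c>0$, depending only on $\eps$ and $k$, such that for every $\eps$-biased real $\eta$ and every $n$ with $pn\ge C$,
\begin{equation}\label{eq:main}
\Pb\big(\{\corank M_n\ge k\}\setminus\mathcal E_k\big)\le e^{-cpn}\Lambda_k .
\end{equation}
Moreover, if $\eta$ depends on $n$ in any way and is always $\eps$-biased, then
\begin{equation}\label{eq:equiv}
\Pb(\corank M_n\ge k)=(1+o(1))\Pb(\mathcal E_k),
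\end{equation}
and this probability behaves as follows.
\begin{enumerate}
\item[(i)] If $pn-\log n\to\infty$, it equals $(2+o(1))\Lambda_k$.
\item[(ii)] If $pn-\log n\to u\in\R$ and $\ell$ does not depend on $n$, it tends to $1-\Pb(Z<\ell)^2$, where $Z$ is Poisson with mean $e^{-u}$.
\item[(iii)] If $pn-\log n\to-\infty$, it tends to $1$.
\end{enumerate}
\end{mytheo}

\begin{mycoro}\label{cor:main}
\textup{(a)} Fix $\eps>0$. Formula \eqref{eq:song} holds for every sequence of real laws with $p\le1/2-\eps$ and $pn-\log n\to\infty$.

\textup{(b)} Conjecture \ref{conj} holds for every fixed real law that is not uniform on a finite set.
\end{mycoro}

\begin{myrem}
Both ends of the range in (a) are optimal. At $p=1/2$, formula \eqref{eq:song} fails for random signs by a factor of two. By part (ii) of the theorem, it also fails when $pn-\log n$ converges. For example, if $b\ne0$ and $\lambda=e^{-u}$, the singularity probability tends to $1-e^{-2\lambda}(1+\lambda)^2$, whereas the right side of \eqref{eq:song} tends to $\lambda^2$.

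Part (b) covers infinite supports and laws with a continuous component. Together with \cite{HSW}, it establishes Conjecture \ref{conj} for all non-constant real laws.

Our results concern the exact rank. We do not extend the singular value estimate of \cite{Song}. No such estimate can hold uniformly over $\eps$-biased laws, since this class is invariant under scaling.
\end{myrem}

The main difficulty is that an arbitrary law has no natural scale. The arguments of \cite{Tik,JSS,LT,Song,HSW} round a normal vector to a lattice and control the error by a norm of the matrix. This is not available when the atoms may be arbitrarily large or arbitrarily close together. We use only the signs of affine functions. The result is Theorem \ref{thm:rich}, a distribution-free substitute for Tikhomirov's inversion of randomness, which covers sparse and dense matrices at once.

\textbf{Organization of this paper.} Section \ref{sec:not} fixes notation and sketches the proof. Section \ref{sec:pre} collects the tools. Sections \ref{sec:un} and \ref{sec:str} treat kernel vectors of large and of small support. Section \ref{sec:proof} proves Theorem \ref{thm:main} and Corollary \ref{cor:main}.

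\section{Notation and Proof sketch}\label{sec:not}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $d=pn$. Since $n\ge d$, assuming that $d$ is large makes $n$ large as well. The rows of $M_n$ are $X_1,\dots,X_n$, their span is $\Row(M_n)$, and $X$ denotes a vector with the law of a row. For $J\subset[n]$, $y_J$ is the restriction of $y$ to $J$. We say that $J$ \emph{parametrizes} an affine subspace $U$ if $y\mapsto y_J$ is a bijection from $U$ to $\R^J$. The \emph{nullity} of a family of vectors is its size minus its rank. A vector of $\R^n$ is \emph{unstructured} if it has more than $n/2$ nonzero coordinates.

Put
\[
Q_k=\sum_a\pi(a)^{k+1}=\Ex\,\pi(\eta)^k,\qquad \Gamma_k=n^k\pi(0)^{kn}+n^{k+1}Q_k^n .
\]
By H\"older's inequality, $\Pb(\eta_0=\sigma_1\eta_1=\dots=\sigma_k\eta_k)\le Q_k$, with equality when all signs are positive. So for $n>k$ the quantities $\Lambda_k$ and $\Gamma_k$ agree up to factors depending only on $k$. For $\eps$-biased $\eta$ we have
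\begin{equation}\label{eq:basic}
\eps^{k+1}\le Q_k\le(1-\eps^2p)\bar p^{\,k},\qquad \Gamma_k\ge n^\ell\bar p^{\,\ell n}.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Proof sketch}
Dependencies among at most $n/2$ rows or columns are handled by union bounds. The main task is to show that a row space $V$ with an unstructured normal vector is very unlikely to capture a new row with probability much above $e^{-Hn}$, where $H$ is a truncated entropy of $\eta$. As in \cite{JSS}, we count only typical rows, and non-uniformity makes $e^{-Hn}$ much smaller than $Q_1^n$.

We use the swapping method of \cite{KKS}, which replaces some rows by auxiliary vectors, and a dichotomy in the spirit of \cite{TV}. Fix a small proportion $B$ of the coordinates. If freezing $X_B$ makes $V$ much easier to hit, swapping gives the bound directly.

Otherwise we take auxiliary vectors whose $B$-parts are slightly noisy copies of one common point. They hit $V$ about as often as rows do. By noise stability, an affine function vanishing on $V$ nearly agrees in sign, on such vectors, with a function that ignores $B$. A zone bound shows that independent samples very rarely lie in the zero set of a function with this property. That gives the required gain. Because the samples may span only part of $V$, we repeat the construction until the dimension of their span nearly stabilizes.

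\section{Preliminaries}\label{sec:pre}

\subsection{Anti-concentration and noise stability}
The Kolmogorov--Rogozin inequality \cite{Rog} gives an absolute constant $C_0$ such that, if $x$ has at least $s$ nonzero coordinates, then
\begin{equation}\label{eq:KR}
\sup_{z\in\R}\Pb\Big(\sum_jx_j\eta_j=z\Big)\le \frac{C_0}{\sqrt{ps}} .
\end{equation}
We also use Odlyzko's bound \cite{Odl}: a vector with independent coordinates, none having an atom of mass above $1-\beta$, lies in a given affine subspace of codimension $r$ with probability at most $(1-\beta)^r$. It follows by conditioning on a parametrizing set of coordinates.

The next lemma is Peres's theorem \cite{Per}, in the form for product measures given in \cite{BOW}. We recall the proof.

\begin{mylem}\label{lem:noise}
Let $w\in\R^B$ have independent coordinates, and let $t\ge1$ be an integer. Obtain $w'$ by resampling each coordinate of $w$ independently with probability $1/t$. For every affine function $f$, the probability that exactly one of $f(w),f(w')$ is positive is at most $t^{-1/2}$.
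\end{mylem}

\begin{proof}
Let $w^+,w^-$ be independent copies of $w$, and give each $j\in B$ an independent uniform colour in $[t]$. For uniform $\sigma\in\{\pm1\}^t$, let $w(\sigma)$ take its coordinates of colour $l$ from $w^{\sigma_l}$. If $\sigma^{(l)}$ is $\sigma$ with the $l$-th sign reversed, then $(w(\sigma),w(\sigma^{(l)}))$ has the law of $(w,w')$.

Condition on everything except $\sigma$. Let $\phi(\sigma)=1$ if $f(w(\sigma))>0$, and $\phi(\sigma)=-1$ otherwise. This function is monotone in each variable, so $\Pb(\phi(\sigma)\ne\phi(\sigma^{(l)}))=|\Ex\phi(\sigma)\sigma_l|$. By the Bessel and Cauchy--Schwarz inequalities, these $t$ numbers sum to at most $\sqrt t$.
\end{proof}

\subsection{Subspaces that are easy to span}

\begin{mylem}\label{lem:span}
Let $\mu$ be a finitely supported measure of mass $\omega>0$ on a proper affine subspace $U\subset\R^n$. There is an affine subspace $U'\subset U$ with $\mu(U')\ge\omega/2$ such that, for $v=\dim U'+1$, the affinely independent $v$-tuples in $U'$ have $\mu^{\otimes v}$-measure at least $e^{-n}(\omega/2)^v$.
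\end{mylem}

\begin{proof}
With the convention $\dim\emptyset=-1$, choose an affine subspace $U'\subset U$ maximizing $\mu(U')-\frac{\omega}{2n}(\dim U'+1)$. Comparison with $U$ gives $\mu(U')\ge\omega/2$. Comparison with the affine hull $W$ of $j$ affinely independent points of $U'$ gives $\mu(U'\setminus W)\ge(v-j)\omega/(2n)$. Choosing the points one at a time, we obtain measure at least $v!\,(\omega/2n)^v\ge e^{-n}(\omega/2)^v$.
\end{proof}

\subsection{The zone of a subspace}
In fixed dimension, nearly sharp bounds for the zone of a flat in a hyperplane arrangement appear in \cite{APS}. We need only a fraction of the best exponent, but with a constant that is exponential in the dimension. The proof uses the deletion recurrence of Edelsbrunner, Seidel and Sharir \cite{ESS}, and the face count by a linear functional that is familiar from the upper bound theorem \cite{McM}.

\begin{mylem}\label{lem:zone}
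Let $E$ be a real vector space of dimension $D$, let $F\subset E$ be a subspace of codimension $m\ge1$, and let $\phi_1,\dots,\phi_N$ be linear functionals on $E$, with $N>D$. Call $I\subset[N]$ \emph{visible} if $(\phi_i)_{i\in I}$ are linearly independent and there are $f\in E$, $g\in F$ with
\[
\phi_i(f)=0\quad(i\in I),\qquad \phi_i(f)\phi_i(g)>0\quad(i\notin I).
\]
Then at most $7^D\binom N{D'}$ sets are visible, where $D'=D-\lfloor m/8\rfloor$.
\end{mylem}

\begin{proof}
The witnesses $f,g$ are nonzero because $I\ne[N]$. A visible set stays visible under a small perturbation of the functionals: keep $g$, and use linear independence to move $f$ slightly. We may therefore assume that any $D$ of the functionals are independent, and that none vanishes at any of the finitely many chosen witnesses $g$.

A \emph{cell} is a component of $E\setminus\bigcup_i\ker\phi_i$. An \emph{incidence} is a pair $(P,I)$, where $P$ is a cell meeting $F$ and $I=\{i:\phi_i(f)=0\}$ for some nonzero $f\in\overline P$. Every visible set occurs in an incidence. Keeping $m$ fixed, we prove by induction on $N$ that the number $Z$ of incidences is at most $7^D\binom N{D'}$ whenever $N\ge D\ge m$ and any $D$ functionals are independent.

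If $D=m$, then $F=\{0\}$ and $Z=0$. If $N=D$, then $Z\le4^D$. So let $N>D>m$ and $Z>0$.

The closure of a cell is a cone over a simple polytope of dimension $D-1$. The sets $I$ correspond to its nonempty faces, which have dimension $D-1-|I|$. Order the vertices by a generic linear functional, and suppose that the vertex $x$ has $u_x$ upward and $u'_x$ downward edges, so that $u_x+u_x'=D-1$. The faces with lowest vertex $x$ correspond to sets of upward edges, and those with highest vertex $x$ to sets of downward edges. Hence the average dimension of a face is
\[
\frac{\sum_x(u_x2^{u_x}+u'_x2^{u'_x})}{2\sum_x(2^{u_x}+2^{u'_x})}\ge\frac{D-1}4,
\]
where we used $(u-u')(2^u-2^{u'})\ge0$. The average of $|I|$ is thus at most $3D/4$, and
\begin{equation}\label{eq:rec}
(N-3D/4)Z\le\sum_{h=1}^N\big|\{\text{incidences }(P,I):h\notin I\}\big| .
\end{equation}

Fix $h$ and delete $\phi_h$. An incidence $(P,I)$ with $h\notin I$ gives an incidence $(P',I)$ of the smaller arrangement, where $P'\supset P$. Each $(P',I)$ arises at most twice. If it arises twice, then on each side of $\ker\phi_h$ there is a point of $P'\cap F$, and a point of $\overline{P'}$ with zero set $I$. Taking convex combinations, we find points of both kinds in $\ker\phi_h$. The second point is nonzero because $|I|<N-1$. So $(P'\cap\ker\phi_h,I)$ is an incidence for the other $N-1$ functionals restricted to $\ker\phi_h$, and distinct pairs $(P',I)$ give distinct incidences.

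Any $D-1$ of the restricted functionals are independent. Since $Z>0$, we have $F\not\subset\ker\phi_h$, so $F\cap\ker\phi_h$ has codimension $m$ in $\ker\phi_h$. By induction, the right side of \eqref{eq:rec} is at most
\[
N\Big[7^D\binom{N-1}{D'}+7^{D-1}\binom{N-1}{D'-1}\Big]=7^D\binom N{D'}\Big(N-\frac67D'\Big).
\]
As $D'\ge7D/8$, the last factor is at most $N-3D/4$.
\end{proof}

The sampling argument of Clarkson and Shor \cite{CS} turns this into a probability estimate. Let $\mu$ be a finitely supported probability measure on $\R^n$, let $F\subset E$ be linear spaces of affine functions on $\R^n$, and let $T\ge3$ be an integer. Call a tuple $(y_1,\dots,y_v)$ \emph{special} for $(\mu,E,F,T)$ if the evaluations at the $y_i$ are linearly independent on $E$, and there are $f\in E$, $g\in F$ with
\[
f(y_1)=\dots=f(y_v)=0,\qquad \mu(fg\le0)\le1/T .
\]

\begin{mycoro}\label{cor:special}
Suppose that $F$ has codimension $m\ge1$ in $E$, and that $\dim E-\lfloor m/8\rfloor+u\le v\le n$ for some $u\ge0$. Then the special $v$-tuples have $\mu^{\otimes v}$-measure at most $7\cdot28^n(T-1)^{-u}$.
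\end{mycoro}

\begin{proof}
Draw $N=Tn$ independent points from $\mu$, and apply Lemma \ref{lem:zone} to the evaluations at these points. Here $D=\dim E\le n+1<N$. Given that $v$ specified points form a special tuple, their index set is visible with probability at least $(1-1/T)^N\ge4^{-n}$. So the measure in question is at most $4^n7^{n+1}\binom N{D'}/\binom Nv$. Finally,
\[
\binom N{D'}\Big/\binom Nv\le\Big(\frac n{N-n}\Big)^{v-D'}\le(T-1)^{-u}.\qedhere
\]
\end{proof}

\section{Unstructured vectors}\label{sec:un}

In this section $\eta$ has finite support, and need not be $\eps$-biased. Fix $L\ge1$ and $\theta\in(0,1/10)$. Split $[n]=A\sqcup B$ with $|B|=m=\lfloor\theta n\rfloor$, and set
\[
\iota(a)=\min\{L,\log(1/\pi(a))\},\qquad H=\Ex\,\iota(\eta).
\]
Every $a\ne b$ has $\pi(a)\le1/2$, and $\bar p\log(1/\bar p)\le p$. Therefore
\begin{equation}\label{eq:H}
p/2\le H\le2Lp,\qquad \Ex e^{\iota(\eta)}\le1+e^Lp .
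\end{equation}
The set of \emph{typical} vectors is
\[
\mathcal T=\Big\{y\in\R^n:\sum_{j\in A}\iota(y_j)\ge(1-2\theta)Hn\Big\}.
\]
For a subspace $V$ put $\rho(V)=\Pb(X\in V\cap\mathcal T)$, and let
\[
\rho_0=e^{-(1-3\theta)Hn}\ge e^{-2Ld}.
\]
Call a linear subspace $V$ \emph{rich} if it is spanned by possible values of $X$, is orthogonal to an unstructured vector, and has $\rho(V)\ge\rho_0$. There are finitely many rich subspaces, and each has dimension at most $n-1$.

\begin{mytheo}\label{thm:rich}
For every $R\ge1$ there is $d_0=d_0(L,\theta,R)$ such that the following holds for all finitely supported real $\eta$ and all $n$ with $d\ge d_0$. With probability at least $1-e^{-Rn}$, at most $n/2$ rows of $M_n$ are atypical and $\Row(M_n)$ is not rich.
\end{mytheo}

We fix $R$ and choose constants $C_1,K,T,t,d_0$ in this order. They depend only on $L,\theta,R$.

\subsection{Typical rows and swapping}
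The sum $\sum_{j\in A}\iota(\eta_j)$ has independent terms in $[0,L]$ and mean at least $(1-\theta)Hn\ge d/4$. Chernoff's bound gives $\Pb(X\notin\mathcal T)\le\exp(-\theta^2d/(8L))$. Let $q=\lfloor C_1/p\rfloor$, and let $\mathcal G$ be the event that at most $q$ rows are atypical. For large $C_1$,
\begin{equation}\label{eq:G}
\Pb(\mathcal G^c)\le2^n\exp\big(-C_1\theta^2n/(8L)\big)\le\tfrac13e^{-Rn}.
\end{equation}
Note that $\rho_0^{-q}\le e^{2LC_1n}$, and that $q\le n/2$ when $d$ is large.

\begin{mylem}\label{lem:swap}
Let $\mathcal V$ be a family of rich subspaces. Let $Y_1,\dots,Y_v$ be random points of $\R^n$ and $\Omega$ an event, jointly independent of $M_n$. Suppose that for some $a>0$ and all $V\in\mathcal V$,
\[
\Pb(\Omega,\text{ and }Y_1,\dots,Y_v\text{ are affinely independent points of }V)\ge a\rho(V)^v .
\]
Then $\Pb(\mathcal G,\ \Row(M_n)\in\mathcal V)\le e^{C_2n}a^{-1}\Pb(\Omega)$, where $C_2=2LC_1+1$.
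\end{mylem}

\begin{proof}
For $I\subset[n]$, let $V_I$ be the linear span of $Y_1,\dots,Y_v$ and the rows with index outside $I$. Suppose that $\mathcal G$ holds, that $\Row(M_n)=V$, and that the $Y_i$ are affinely independent points of $V$. They have linear rank at least $v-1$, so at most $n-v$ rows complete them to a spanning set of $V$. Thus there is a set $I$ of at least $v-q$ typical rows with $V_I=V$. The rows in $I$ are independent of $(\Omega,V_I)$, whence
\begin{align*}
a\rho(V)^v\,\Pb(\mathcal G,\ \Row(M_n)=V)&\le\sum_{|I|\ge v-q}\rho(V)^{|I|}\Pb(\Omega,\ V_I=V)\\
&\le\rho(V)^v\rho_0^{-q}\sum_{I\subset[n]}\Pb(\Omega,\ V_I=V).
\end{align*}
Cancel $\rho(V)^v$ and sum over $V\in\mathcal V$. The result is at most $2^n\rho_0^{-q}\Pb(\Omega)$.
\end{proof}

For $w\in\R^B$ define
\[
h_V(w)=\Pb\big((X_A,w)\in V\cap\mathcal T\big),
\]
so that $\Ex h_V(X_B)=\rho(V)$. Call a rich subspace \emph{peaked} if
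\[
\Pb\big(h_V(X_B)>K\rho(V)\big)\ge\rho(V)/2,
\]
and \emph{level} otherwise.

\subsection{Peaked subspaces}

\begin{mypropo}\label{prop:peak}
If $K$ is large enough, then $\Pb(\mathcal G,\ \Row(M_n)\text{ is peaked})\le\frac13e^{-Rn}$.
\end{mypropo}

\begin{proof}
Let $\alpha=\theta e^{-L}/2$. We first show that for every $w\in\R^B$ and every affine subspace $W$ of dimension at most $\alpha n$,
\begin{equation}\label{eq:odl}
\Pb\big((X_A,w)\in W\cap\mathcal T\big)\le\rho_0 .
\end{equation}
If the slice $\{y\in\R^A:(y,w)\in W\}$ is nonempty, parametrize it by $J\subset A$ with $|J|\le\alpha n$. When $(y,w)$ is typical,
\[
\prod_{j\in A}\pi(y_j)\le e^{-(1-2\theta)Hn}\prod_{j\in J}\pi(y_j)e^{\iota(y_j)} .
\]
Summing over $y_J$ and using \eqref{eq:H}, we bound the probability by $e^{-(1-2\theta)Hn+\theta d/2}\le\rho_0$.

Now let $v=\lceil\alpha n\rceil$. Draw one point $w$ with the law of $X_B$, and then draw $Y_1,\dots,Y_v$ independently with the law of $(X_A,w)$. Let $V$ be peaked. With probability at least $\rho_0/2$ we have $h_V(w)>K\rho(V)$. In that case, by \eqref{eq:odl}, each $Y_i$ lies in $V$ and outside the affine hull of its predecessors with conditional probability at least $K\rho(V)-\rho_0\ge(K-1)\rho(V)$. So Lemma \ref{lem:swap} applies with $\Omega$ the sure event and $a=\frac12e^{-2Ln}(K-1)^{\alpha n}$. This gives the claim for large $K$.
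\end{proof}

\subsection{Level subspaces}

\begin{mypropo}\label{prop:level}
If $d$ is large enough, then $\Pb(\mathcal G,\ \Row(M_n)\text{ is level})\le\frac13e^{-Rn}$.
\end{mypropo}

\begin{proof}
Put
\[
\gamma=\theta/100,\qquad s=\lceil1/\gamma\rceil,\qquad c_i=4^{-i}/2,\qquad c_*=c_s .
\]
Let $T\ge3$ be an integer, to be chosen in Step 4, and let $t=\lceil(8TK/c_*)^2\rceil$.

\emph{Step 1: auxiliary measures.} Let $\nu_0$ be the law of $X_B$. Given a product measure $\nu_i=\bigotimes_{j\in B}\nu_{i,j}$, draw $w_i$ from $\nu_i$ and define the product measure $\nu_{i+1}$ by
\[
\nu_{i+1,j}=(1-1/t)\,\delta_{w_i(j)}+\nu_{i,j}/t .
\]
For $0\le i\le s$, let $\mu_i$ be the product of the law of $X_A$ and $\nu_i$. This process is independent of $M_n$ and involves no choice of subspace. The conditional mean of $\mu_{i+1}$, given $w_0,\dots,w_{i-1}$, is $\mu_i$. Also, $\nu_{i,j}$ dominates $t^{-i}$ times the law of $\eta$, so its atoms have mass at most $1-pt^{-s}$.

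For $B\subset J\subset[n]$, let $E_J$ be the space of affine functions on $\R^n$ whose coefficients outside $J$ are all equal. Let $F_J\subset E_J$ consist of those whose coefficients in $B$ vanish. Then $\dim E_J\le|J|+2$, and $F_J$ has codimension $m$ in $E_J$.

Fix a level subspace $V$, write $\rho=\rho(V)$, and set
\[
G=\{y\in V\cap\mathcal T:h_V(y_B)\le K\rho\}.
\]
Since $V$ is level and $h_V\le1$, we have $\mu_0(G)\ge\rho/2$. If $U$ is an affine subspace and $U_B$ is its projection to $\R^B$, the definition of $G$ gives
\begin{equation}\label{eq:fibre}
\mu_i(G\cap U)\le K\rho\,\nu_i(U_B).
\end{equation}
We try to construct affine subspaces $V=U_0\supset U_1\supset\dots\supset U_s$, with $U_i$ determined by $w_0,\dots,w_{i-1}$, such that
\begin{equation}\label{eq:inv}
\mu_i(G\cap U_i)\ge c_i\rho .
\end{equation}
In Steps 2 and 3 we condition on $w_0,\dots,w_{i-1}$ and assume \eqref{eq:inv} for this $i<s$.

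\emph{Step 2: a function vanishing on $U_i$.} We claim that there are $J_i\supset B$ and $f_i\in E_{J_i}$ such that:
\begin{enumerate}
\item[(a)] $\dim E_{J_i}\le\dim U_i+2\gamma n+2$;
\item[(b)] every affine function on $U_i$ is the restriction of an element of $E_{J_i}$;
\item[(c)] $f_i$ vanishes on $U_i$ and has at least $\gamma n$ nonzero coefficients in $A$.
\end{enumerate}
Let $r$ be the codimension of $(U_i)_B$ in $\R^B$. By \eqref{eq:fibre}, \eqref{eq:inv} and Odlyzko's bound, $c_*/K\le(1-pt^{-s})^r$. Hence $r\le nt^s\log(K/c_*)/d\le\gamma n$ for large $d$. Take $m-r$ coordinates parametrizing $(U_i)_B$ and extend them to a set $J^0$ parametrizing $U_i$. Then $J=J^0\cup B$ has at most $\dim U_i+\gamma n$ elements.

If $n-|J|\ge\gamma n$, put $J_i=J$. On $U_i$, the sum $\sum_{j\notin J}y_j$ agrees with an affine function of $y_{J^0}$, and we let $f_i$ be their difference. If $n-|J|<\gamma n$, put $J_i=[n]$ and $f_i=\langle x,\cdot\rangle$, where $x$ is an unstructured vector orthogonal to $V$. It has at least $n/2-m\ge\gamma n$ nonzero coordinates in $A$. In both cases (a)--(c) hold.

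\emph{Step 3: the next subspace.} Now draw $w_i$ and put $g_i(y)=f_i(y_A,w_i)$. Then $g_i\in F_{J_i}$. The mean of $\mu_{i+1}(f_ig_i\le0)$ equals
\[
\Pb\big(f_i(X_A,w')f_i(X_A,w_i)\le0\big),
\]
where $w'$ is obtained by resampling each coordinate of $w_i$ with probability $1/t$, and $X_A$ is independent of $(w_i,w')$. By (c) and \eqref{eq:KR}, each factor vanishes with probability at most $C_0/\sqrt{\gamma d}$. By Lemma \ref{lem:noise}, applied conditionally on $X_A$, the mean is therefore at most $2t^{-1/2}$ for large $d$. By Markov's inequality,
\begin{equation}\label{eq:close}
\mu_{i+1}(f_ig_i\le0)\le1/T
\end{equation}
fails with probability at most $2Tt^{-1/2}\le c_*/(4K)$.

The variable $\mu_{i+1}(G\cap U_i)$ has mean at least $c_i\rho$, and is at most $K\rho$ by \eqref{eq:fibre}. So it is at least $c_i\rho/2$ with probability at least $c_*/(2K)$. We say that stage $i$ \emph{succeeds} if this lower bound and \eqref{eq:close} both hold. This has probability at least $c_*/(4K)$.

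In case of success, apply Lemma \ref{lem:span} to the restriction of $\mu_{i+1}$ to $G\cap U_i$. It gives $U_{i+1}\subset U_i$ satisfying \eqref{eq:inv} with $i+1$ in place of $i$. Moreover, for $v_i=\dim U_{i+1}+1$, a sample of $v_i$ independent points from $\mu_{i+1}$ is an affine basis of $U_{i+1}$ with probability at least $e^{-n}(c_*\rho)^{v_i}$. By (b), (c) and \eqref{eq:close}, every such basis is special for $(\mu_{i+1},E_{J_i},F_{J_i},T)$.

\emph{Step 4: swapping.} All $s$ stages succeed with probability at least $(c_*/4K)^s$. In that event some $i<s$ has $\dim U_i-\dim U_{i+1}\le n/s\le\gamma n$. By (a), the triple $(i,J,v)=(i,J_i,v_i)$ then satisfies
\begin{equation}\label{eq:triple}
\dim E_J\le v+3\gamma n+1,\qquad 1\le v\le n .
\end{equation}
There are at most $sn2^n$ triples. Hence, for large $n$, we can assign to each level $V$ one triple satisfying \eqref{eq:triple} that arises in this way with probability at least $3^{-n}$.

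Fix a triple $(i,J,v)$ satisfying \eqref{eq:triple}, and let $\mathcal V$ be the family of subspaces assigned to it. Run the process of Step 1, and then draw $Y_1,\dots,Y_v$ independently from $\mu_{i+1}$. Let $\Omega$ be the event that they form a special tuple for $(\mu_{i+1},E_J,F_J,T)$. By Step 3, the hypothesis of Lemma \ref{lem:swap} holds with $a=(c_*/9)^n$. For large $n$ we have $\lfloor m/8\rfloor\ge4\gamma n+1$. So \eqref{eq:triple} and Corollary \ref{cor:special}, applied conditionally on $\mu_{i+1}$, give
\[
\Pb(\Omega)\le7\cdot28^n(T-1)^{-\gamma n}.
\]
Summing over the triples,
\[
\Pb(\mathcal G,\ \Row(M_n)\text{ is level})\le sn2^n\,e^{C_2n}\,(9/c_*)^n\cdot7\cdot28^n(T-1)^{-\gamma n}.
\]
None of $s,C_2,c_*,\gamma$ depends on $T$. A large choice of $T$ makes the right side at most $\frac13e^{-Rn}$.
\end{proof}

Theorem \ref{thm:rich} follows from \eqref{eq:G} and Propositions \ref{prop:peak} and \ref{prop:level}.

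\section{Structured vectors}\label{sec:str}

In this section $\eta$ is $\eps$-biased and finitely supported. We bound the probability of dependencies among at most $n/2$ columns.

\subsection{A gap for subspaces of bounded dimension}
For $t>0$ let $\mathfrak m(t)=(\Ex\,\pi(\eta)^t)^{1/t}$. This is nondecreasing in $t$, and $Q_k=\mathfrak m(k)^k$.

\begin{mylem}\label{lem:means}
For $p_0>0$ and $0<t<t'$ there is $c=c(\eps,p_0,t,t')>0$ such that $\mathfrak m(t)\le(1-c)\mathfrak m(t')$ whenever $p\ge p_0$.
\end{mylem}

\begin{proof}
The law of $\pi(\eta)/\bar p$ gives mass at least $\eps$ to $\{1\}$ and at least $\eps p_0$ to $[0,1-\eps]$. The laws on $[0,1]$ with these properties form a weakly compact set. On this set the ratio of the $L^t$ norm to the $L^{t'}$ norm is continuous and strictly less than one.
\end{proof}

Call a subspace $W\subset\R^s$ \emph{admissible} if it has codimension $k$, contains no coordinate vector, and is neither $\{0\}$ nor a line spanned by a vector of $\{\pm1\}^s$. Let $r_s$ be the supremum of $\Pb((\eta_1,\dots,\eta_s)\in W)$ over admissible $W$, with $r_s=0$ if there are none. Put $\Theta=\max\{\pi(0)^k,Q_k\}$.

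\begin{mylem}\label{lem:gap}
If $p\ge p_0$, then $r_s\le(1-c)\Theta$ for some $c=c(\eps,k,p_0,s)>0$.
\end{mylem}

\begin{proof}
Let $W$ be admissible, let $r=\Pb((\eta_1,\dots,\eta_s)\in W)$, and let $z$ be the number of coordinates that vanish identically on $W$.

\emph{Case 1: $z=0$ and $\dim W=1$.} Then $W$ is spanned by a vector $(x_0,\dots,x_k)$ with nonzero entries, and we may assume that $|x_0|\ne|x_1|$. We have
\[
Q_k-r=\sum_a\Big(\frac1{k+1}\sum_{i=0}^k\pi(x_ia)^{k+1}-\prod_{i=0}^k\pi(x_ia)\Big),
\]
and each term is nonnegative by the AM--GM inequality. If $b=0$, then \eqref{eq:basic} gives $r\le Q_k\le(1-\eps^2p_0)\pi(0)^k$.

If $b\ne0$, the points $(x_1/x_0)^jb$, $j\ge0$, are distinct. The first has mass at least $\eps$, and one of the next $\lceil2/\eps\rceil$ has mass at most $\eps/2$. So $|\pi(x_0a)-\pi(x_1a)|\ge\eps^2/6$ for some $a$. By compactness of $[0,1]^{k+1}$, the term of this $a$ is at least $c(\eps,k)>0$. Thus $r\le Q_k-c\le(1-c)Q_k$.

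\emph{Case 2: $z\ge1$ or $\dim W\ge2$.} Delete the vanishing coordinates. This gives a nonzero subspace $W'$ of codimension $k'=k-z\ge1$. Parametrize it by a set $J_0$, so that $y_i=\sum_{j\in J_0}a_{ij}y_j$ on $W'$ for each of the $k'$ indices $i\notin J_0$. The matrix $(a_{ij})$ has no zero row. It has no zero column either, because $W'$ contains no coordinate vector.

Define a random parametrizing set $J$ as follows. With probability $1/(k'+1)$ take $J=J_0$. For each $i\notin J_0$, with probability $1/(k'+1)$ take $J=(J_0\setminus\{j\})\cup\{i\}$, where $j$ is uniform among the indices with $a_{ij}\ne0$. Put $\beta_j=\Pb(j\in J)$ and $t_j=1/\beta_j-1$. Then
\[
0<t_j\le k',\qquad \sum_j(1-\beta_j)=k',
\]
and $t_j<k'$ for all $j\in J_0$ if $|J_0|\ge2$. So in Case 2 some $t_j$ is less than $k$. The $t_j$ lie in a finite set depending only on $s$.

We apply H\"older's inequality in the manner of Finner \cite{Fin}. With $S$ running over the possible values of $J$,
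\begin{align*}
\sum_{y\in W'}\prod_j\pi(y_j)&\le\prod_S\Big(\sum_{y\in W'}\prod_{j\in S}\pi(y_j)^{1/\beta_j}\Big)^{\Pb(J=S)}\\
&=\prod_j\Big(\sum_a\pi(a)^{1/\beta_j}\Big)^{\beta_j}=\prod_j\mathfrak m(t_j)^{1-\beta_j}.
\end{align*}
Lemma \ref{lem:means} now gives $r\le(1-c)\pi(0)^z\mathfrak m(k)^{k-z}\le(1-c)\Theta$.
\end{proof}

\subsection{Dependencies among at most half of the columns}

\begin{mypropo}\label{prop:str}
There are $c,C>0$, depending only on $\eps$ and $k$, such that the following holds when $d\ge C$. With probability at least $1-e^{-cd}\Gamma_k$, either $\mathcal E_k$ occurs or every set of at most $n/2$ columns has nullity less than $k$.
\end{mypropo}

\begin{proof}
Suppose that $\mathcal E_k$ fails, and let $S$ be a minimal set of $s\le n/2$ columns with nullity at least $k$. Let $W\subset\R^S$ be the row space of the submatrix on $S$. By minimality the nullity is exactly $k$, and every column of $S$ takes part in a linear relation. So $W$ has codimension $k$ and contains no coordinate vector. Since $\mathcal E_k$ fails, $W$ is admissible.

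Let $P_s$ be the probability that some set of $s$ columns has an admissible row space. Conditioning on $s-k$ rows that span it, we get
\begin{equation}\label{eq:Ps}
P_s\le\binom ns\binom n{s-k}r_s^{\,n-s}.
\end{equation}

\emph{Large sets.} An admissible subspace has a normal vector of full support, so $r_s\le C_0/\sqrt{ps}$ by \eqref{eq:KR}. For a large constant $\kappa=\kappa(\eps,k)$, \eqref{eq:Ps} and \eqref{eq:basic} give
\[
\sum_{\kappa/p\le s\le n/2}P_s\le n4^n(C_0/\sqrt\kappa)^{n/2}\le e^{-n}\Gamma_k .
\]
It remains to treat $s<\kappa/p$. Set $\delta=1/(8(k+2))$ and $c_1=\delta e^{-2\kappa}/2$. Choose $p_0\le c_1/(k+3)$ so small that $p\le p_0$ implies $\bar p^{\,\ell n}\ge e^{-(\ell+1/4)d}$.

\emph{Small sets, $p>p_0$.} Here $s\le s_0=\kappa/p_0$, and $\Theta\ge\eps^{k+1}$. By Lemma \ref{lem:gap} and \eqref{eq:Ps},
\[
\sum_{s\le s_0}P_s\le s_0n^{2s_0}\big((1-c)\Theta\big)^{n-s_0}\le e^{-c'n}\Gamma_k
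\]
for large $n$.

\emph{Small sets, $p\le p_0$.} By \eqref{eq:basic} we now have $\Gamma_k\ge n^\ell e^{-(\ell+1/4)d}$. Call an entry \emph{exceptional} if it differs from $b$, and consider the rows of the submatrix on $S$. If some row has no exceptional entry, then no row has exactly one, since the difference of two such rows would put a coordinate vector in $W$. So one of the following holds:
\begin{enumerate}
\item[($\alpha$)] every row has an exceptional entry;
\item[($\beta$)] some row has no exceptional entry, and no row has exactly one.
\end{enumerate}
Since $\bar p^{\,s}\ge e^{-2\kappa}$, for a given $S$ the event ($\alpha$) has probability at most $e^{-2c_1n}$. If $sp\ge\delta$, the event ($\beta$) has probability at most $(1-sp\bar p^{\,s-1})^n\le e^{-2c_1n}$. The number of sets with $s<\kappa/p$ is at most $(ed/\kappa)^{\kappa n/d}\le e^{c_1n}$ for large $d$. These cases therefore contribute at most
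\[
2e^{-c_1n}\le2e^{-(k+3)d}\le2e^{-d}\Gamma_k .
\]

Finally, suppose that ($\beta$) holds and $sp<\delta$. The rows without exceptional entries have rank $\ell-k$, while $\dim W=s-k$. So at least $s-\ell$ rows have two or more exceptional entries. Admissibility gives $s\ge\ell+1$. For each such $s$, the contribution is at most
\[
\binom ns\binom n{s-\ell}(sp)^{2(s-\ell)}\big(1-sp\bar p^{\,s-1}\big)^{n-s}\le n^\ell(ed)^{2s}e^{-(1-\delta)(d-\delta)s}.
\]
Here we used $s^j/j!\le e^s$, $\bar p^{\,s-1}\ge1-\delta$ and $p(n-s)\ge d-\delta$. For large $d$ the right side is at most $n^\ell e^{-(1-2\delta)sd}$. Summing over $s\ge\ell+1$ gives at most $2n^\ell e^{-(\ell+3/4)d}\le2e^{-d/2}\Gamma_k$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

We first choose the parameters of Section \ref{sec:un}.

\begin{mylem}\label{lem:param}
There are $L,\theta,c>0$, depending only on $\eps$, with $L\ge1$ and $\theta<1/10$, such that $\rho_0\le e^{-cd}Q_1^n$ for every finitely supported $\eps$-biased $\eta$.
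\end{mylem}

\begin{proof}
Take $L\ge4$. If $p\le e^{-4}$, then $H\ge4p$ and $Q_1\ge\bar p^{\,2}\ge e^{-3p}$. If $p>e^{-4}$, Jensen's inequality and Lemma \ref{lem:means} give
\[
e^{-H/2}\le\Ex\,\pi(\eta)^{1/2}+e^{-L/2}\le\sqrt{(1-c)Q_1}+e^{-L/2}.
\]
Since $Q_1\ge\eps^2$, for large $L$ we obtain in both cases $H\ge\log(1/Q_1)+c'p$, with $c'=c'(\eps)\in(0,1)$. By \eqref{eq:H}, the choice $\theta=c'/(12L)$ gives $3\theta H\le c'p/2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Suppose first that $\eta$ has finite support. Let $\mathcal S_j$ be the event that some set of at most $n/2$ rows has nullity at least $j$. Proposition \ref{prop:str} applies to rows by transposition, and $\Pb(\mathcal E_j)\le2\Lambda_j$. Hence $\Pb(\mathcal S_j)\le C\Gamma_j$ for $1\le j\le k$ and large $d$.

By the same proposition, at a cost of $2e^{-cd}\Gamma_k$ we may restrict to the event that $\corank M_n\ge k$ and no set of at most $n/2$ rows, or of at most $n/2$ columns, has nullity at least $k$. The union of the supports of the kernel vectors is a set of columns of nullity at least $k$. It thus has more than $n/2$ elements, and a generic kernel vector is unstructured.

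Apply Theorem \ref{thm:rich} with the parameters of Lemma \ref{lem:param} and with $R=1+(k+1)\log(1/\eps)$. At a further cost of $e^{-Rn}\le e^{-n}\Gamma_k$, we may assume that $V=\Row(M_n)$ has $\rho(V)<\rho_0$ and that at most $n/2$ rows are atypical. The atypical rows then have nullity $j<k$. Extend a basis chosen among them to a basis of $V$ consisting of rows. At least $k-j$ typical rows are left out.

So for some $j<k$ and some set $I$ of $k-j$ indices, the following holds. The rows outside $I$ witness $\mathcal S_j$ and span a space $V$ with $\rho(V)<\rho_0$, and the rows in $I$ lie in $V\cap\mathcal T$. Conditioning on the rows outside $I$, we bound the probability of this by
\begin{equation}\label{eq:sum}
\sum_{j=0}^{k-1}(n\rho_0)^{k-j}\Pb(\mathcal S_j)\le Ce^{-cd}\Big((nQ_1^n)^k+\sum_{j=1}^{k-1}(nQ_1^n)^{k-j}\Gamma_j\Big).
\end{equation}
Monotonicity of $\mathfrak m$ gives $Q_1^k\le Q_k$, $Q_1^{k-j}Q_j\le Q_k$ and $Q_1^{k-j}\pi(0)^j\le\Theta$. So \eqref{eq:sum} is at most $Ce^{-cd}\Gamma_k$. This proves \eqref{eq:main} for finitely supported laws, after adjusting the constants.

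For a general $\eps$-biased law, keep $n$ fixed and consider the empirical law of $N$ independent samples. Almost surely, as $N\to\infty$, the masses of all points converge uniformly, by the Glivenko--Cantelli theorem. By the strong law for $U$-statistics, the probability of any given Borel event involving finitely many independent entries also converges almost surely. Thus $p$, $\Lambda_k$ and the left side of \eqref{eq:main} converge to their values for $\eta$. The set $\{a:\pi(a)\le(1-\eps)\bar p\}$ has empirical mass at least $\eps p-o(1)$, and each of its points has empirical mass at most $(1-\eps)\bar p+o(1)$. So the empirical laws are eventually $\eps/2$-biased. Applying \eqref{eq:main} to them and passing to the limit completes the proof.
\end{proof}

\begin{proof}[Proof of the remaining assertions of Theorem \ref{thm:main}]
By passing to subsequences, it suffices to prove \eqref{eq:equiv} in each of the regimes (i)--(iii). Put $\lambda=n\bar p^{\,n}$. It tends to $0$, $e^{-u}$ and $\infty$ in the three regimes. We have $\bar p^{\,2}\le Q_1\le\bar p^{\,2}+p^2$, so
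\begin{equation}\label{eq:Q1}
n^2Q_1^n=\lambda^2(1+O(np^2))\qquad\text{if }d\le\log^2n .
\end{equation}
If $d>\log^2n$, then $n^2Q_1^n\le n^2e^{-d}=o(1)$. Since $Q_k\le Q_1\bar p^{\,k-1}$, we also have
\[
\Gamma_k\le\lambda^k+\lambda^{k-1}n^2Q_1^n .
\]
Thus $\Gamma_k=o(1)$ in regime (i), and $\Gamma_k=O(1)$ in regime (ii). By \eqref{eq:main}, in these two regimes it remains only to evaluate $\Pb(\mathcal E_k)$.

(i) The event $\mathcal E_k$ is a union of \emph{elementary events}. Each specifies $k$ zero rows or columns, or $k+1$ rows or columns together with their relative signs. Their probabilities sum to $2\Lambda_k$. By Bonferroni's inequality, it suffices to show that the pairwise intersections contribute $o(\Lambda_k)$.

Consider two distinct column events on sets $S$ and $S'$. If $S=S'$, together they force $k+1$ zero columns, and such pairs contribute $O(\lambda\Gamma_k)$. Otherwise we may assume $S'\not\subset S$, and we condition on the columns in $S$. The events with $S'\cap S=\emptyset$ have total conditional probability at most $\Lambda_k=o(1)$. An event with $S'\cap S\neq\emptyset$ prescribes every column in $S'\setminus S$, so these have total conditional probability $O(\lambda+\dots+\lambda^k)=o(1)$. Pairs of row events are treated in the same way.

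Given a column event, a row event still constrains at least $n-k-1$ independent columns. Hence the row events have total conditional probability at most
\[
C\big(n^k\bar p^{\,k(n-k-1)}+n^{k+1}Q_k^{\,n-k-1}\big)=O(\lambda^k+\Gamma_k)=o(1),
\]
where we used $\bar p\ge\eps$ and $Q_k\ge\eps^{k+1}$. This proves (i).

(ii) Let $Z_1$ and $Z_2$ count the rows and the columns all of whose entries equal $b$. Their joint factorial moments are
\[
\Ex(Z_1)_i(Z_2)_j=(n)_i(n)_j\,\bar p^{\,(i+j)n-ij}\to e^{-(i+j)u}.
\]
So $Z_1,Z_2$ converge to independent Poisson variables with mean $e^{-u}$. The event $\max(Z_1,Z_2)\ge\ell$ implies $\mathcal E_k$, and we check that the rest of $\mathcal E_k$ has probability $o(1)$.

The probability that two rows or two columns are equal but not identically $b$ is at most $n^2((\bar p^{\,2}+p^2)^n-\bar p^{\,2n})=o(1)$. If $b=0$, the same bound holds for nonzero opposite pairs. If $b\ne0$, the probability of a zero row or column, or of an opposite pair, is at most $2np^n+n^2(2p)^n=o(1)$. This proves (ii).

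(iii) The variable $Z_1$ is binomial with mean $\lambda\to\infty$. So $Z_1\ge k+1$ with probability tending to one, and both probabilities in \eqref{eq:equiv} tend to one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) The laws are $\eps$-biased, so the singularity probability is $(2+o(1))\Lambda_1$. We must show that the term $n^2\Pb(\eta=-\eta')^n$ is negligible. If $b\ne0$, then
\[
Q_1-\Pb(\eta=-\eta')=\frac12\sum_a\big(\pi(a)-\pi(-a)\big)^2\ge(1-2p)^2\ge4\eps^2,
\]
so the term is $o(n^2Q_1^n)$. If $b=0$, it is at most $n^2Q_1^n$, which is $o(n\pi(0)^n)$. This follows from \eqref{eq:Q1} when $d\le\log^2n$, and from \eqref{eq:basic} otherwise.

(b) If $\eta$ has no atoms, both sides of the conjectured formula vanish. Otherwise finitely many atoms have the maximal mass $\bar p$. They do not carry all the mass, because the law is not uniform on a finite set. The masses of the other points are bounded away from $\bar p$. Hence $\eta$ is $\eps$-biased for some $\eps>0$, and Theorem \ref{thm:main}(i) with $k=1$ is the assertion of Conjecture \ref{conj}.
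\end{proof}

\end{document}
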